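# A Short Convergence Proof for Dual Coordinate Descent in SVMs

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof that sequential coordinate descent converges linearly on the SVM dual, for every kernel matrix and with an explicit rate. The proof needs neither Hoffman's bound nor a description of the solution set. Its target is Theorem 1 of Allauzen, Cortes, and Mohri. We show that the constant printed in that theorem is false for some singular kernel matrices, so the literal statement cannot be proved. We prove a corrected statement, which implies the printed one for nonsingular matrices and improves on every constant obtained by inserting a valid Hoffman constant in the original argument.

## 1. Introduction

Dual coordinate descent is a standard way to train support vector machines (SVMs) [5]. Allauzen, Cortes, and Mohri [1] extended it to rational kernels and stated a convergence guarantee in terms of the $m\times m$ matrix $\mathbf Q$ of the dual problem. Let $\lambda_{\max}$ and $\lambda^+_{\min}$ denote the largest and the smallest non-zero eigenvalue of a matrix, let $q$ be the smallest non-zero diagonal entry of $\mathbf Q$, and set

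$$\eta(\theta)=\frac{2m}{q}\Big(\sqrt2+\theta+\sqrt{\lambda_{\max}(\mathbf Q)}\Big)^6,\qquad \theta_0=\frac1{\sqrt{\lambda^+_{\min}(\mathbf Q)}}. \tag{1}$$

Their Theorem 1 asserts that, eventually, any $m$ consecutive updates multiply the optimality gap by at most $1-1/\eta(\theta_0)$. Their proof tracks constants through the analysis of Luo and Tseng [9] to obtain $\eta(\theta)$, where $\theta$ is the constant in Hoffman's bound for linear systems [4]. It then uses the inequality $\theta\le\theta_0$. Under box constraints that inequality can fail, and we will see that the printed theorem can fail with it.

Later analyses give rates valid from the first pass. Wang and Lin [12] use a global error bound, and Necoara, Nesterov, and Glineur [10] use quadratic growth. The simplest proof known to us, and the closest to ours, is that of Gladin and Ibodova [3]. For singular matrices, it combines a short estimate for one pass with quadratic growth, which it obtains by describing the solution set with linear equations and applying Hoffman's bound. The other two analyses also rest on that bound. Asymptotic rates were given by Iusem and De Pierro [6] for the related method of Hildreth, and by Klopfenstein et al. [8] under regularity assumptions on the solution.

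We keep the estimate for one pass and replace the rest with one observation. Every late iterate shares its active bounds with some optimal point, namely a limit of iterates having those active bounds. The two points can then be compared as if there were no constraints. Besides convexity, the whole proof uses only compactness, the Cauchy–Schwarz inequality, and the spectral theorem.

Section 2 fixes the notation. Section 3 states the corrected theorem and contains its entire proof. Section 4 compares it with the statement of [1] and gives the counterexample.

## 2. Preliminaries

This section describes the optimization problem and the algorithm.

### 2.1. *The dual problem*

Given points $\mathbf x_1,\dots,\mathbf x_m$, labels $y_i\in\{-1,+1\}$, and a positive definite symmetric kernel $K$, the matrix with entries $\mathbf Q_{ij}=y_iy_jK(\mathbf x_i,\mathbf x_j)$ is positive semi-definite. We assume $\mathbf Q\ne\mathbf 0$, as (1) requires. For $C>0$, the dual of the SVM without offset is

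$$\min_{\boldsymbol\alpha\in\mathcal A}\ F(\boldsymbol\alpha)=\tfrac12\boldsymbol\alpha^\top\mathbf Q\boldsymbol\alpha-\mathbf 1^\top\boldsymbol\alpha,\qquad \mathcal A=[0,C]^m. \tag{2}$$

The minimum $F^*$ is attained because $\mathcal A$ is compact.

For $S\subseteq\{1,\dots,m\}$, we write $\mathbf v_S$ for the restriction of a vector to $S$ and $\mathbf Q_S$ for the principal submatrix indexed by $S$. Define

$$\mu=\min_{S\,:\,\mathbf Q_S\neq\mathbf 0}\lambda^+_{\min}(\mathbf Q_S).$$

Then $0<\mu\le\lambda^+_{\min}(\mathbf Q)\le\lambda_{\max}(\mathbf Q)$.

### 2.2. *Coordinate descent*

The algorithm starts at any $\boldsymbol\alpha^0\in\mathcal A$ (in [1], at $\mathbf 0$) and visits the coordinates cyclically. Update number $s$ produces $\boldsymbol\alpha^s$ from $\boldsymbol\alpha^{s-1}$ by minimizing $F$ over the current coordinate $\alpha_i\in[0,C]$:

$$\alpha_i\leftarrow\min\Big(\max\Big(\alpha_i-\frac{\partial_iF(\boldsymbol\alpha)}{\mathbf Q_{ii}},\,0\Big),\,C\Big).$$

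If $\mathbf Q_{ii}=0$, then row $i$ of $\mathbf Q$ vanishes and the minimizer is $\alpha_i=C$. The automata-based algorithm of [1] computes these same iterates, so our results cover it too.

## 3. Convergence Guarantees

This section proves our main result.

**Theorem 1.** *Let $\boldsymbol\alpha^*$ be any optimal solution of (2). There exists $r_0\in\mathbb N$ such that, for all $r\ge r_0$ and all $\eta\ge m\,\lambda_{\max}(\mathbf Q)/\mu$,*

$$F(\boldsymbol\alpha^{r+m})-F(\boldsymbol\alpha^*)\le\Big(1-\frac1\eta\Big)\big(F(\boldsymbol\alpha^r)-F(\boldsymbol\alpha^*)\big). \tag{3}$$

On a fixed problem, accuracy $\epsilon$ is therefore reached in $O(\log(1/\epsilon))$ passes. The matrix may be singular, and the solution may be degenerate or non-unique. As in [1], the index $r_0$ is not explicit.

The proof compares the gradient with the partial derivatives left behind by the last $m$ updates. For $t\ge m$, let $g^t_i$ be the value of $\partial_iF$ immediately after the last update of coordinate $i$ among updates $1,\dots,t$. That update was an exact minimization, and coordinate $i$ has not moved since. Hence

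$$g_i^t\ge0\ \text{ if }\alpha^t_i=0,\qquad g_i^t=0\ \text{ if }0<\alpha^t_i<C,\qquad g_i^t\le0\ \text{ if }\alpha^t_i=C. \tag{4}$$

We bound $\|\nabla F(\boldsymbol\alpha^t)-\mathbf g^t\|^2$ above by the progress of the last pass and below by the remaining gap. The upper bound is a variant of a standard estimate; compare [12] and [3, Appendix A].

**Lemma 2.** *For all $t\ge m$,*

$$\|\nabla F(\boldsymbol\alpha^t)-\mathbf g^t\|^2\le2(m-1)\lambda_{\max}(\mathbf Q)\big(F(\boldsymbol\alpha^{t-m})-F(\boldsymbol\alpha^t)\big).$$

**Proof.** Suppose that update $s$ adds $d$ to coordinate $j$. Exact minimization gives $d\,\partial_jF(\boldsymbol\alpha^s)\le0$, so

$$F(\boldsymbol\alpha^{s-1})-F(\boldsymbol\alpha^s)=-d\,\partial_jF(\boldsymbol\alpha^s)+\tfrac12\mathbf Q_{jj}d^2\ge\tfrac12\mathbf Q_{jj}d^2.$$

The update changes the gradient by $\boldsymbol\delta^s=d\,\mathbf Q\mathbf e_j$, where $\mathbf e_j$ is the $j$th unit vector. Since $\mathbf Q^2\preceq\lambda_{\max}(\mathbf Q)\mathbf Q$,

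$$\|\boldsymbol\delta^s\|^2\le\lambda_{\max}(\mathbf Q)\,\mathbf Q_{jj}d^2\le2\lambda_{\max}(\mathbf Q)\big(F(\boldsymbol\alpha^{s-1})-F(\boldsymbol\alpha^s)\big). \tag{5}$$

Now $\partial_iF(\boldsymbol\alpha^t)-g_i^t$ is the sum of $\delta_i^s$ over the at most $m-1$ updates made since coordinate $i$ was last updated. By Cauchy–Schwarz, its square is at most $(m-1)\sum_{s=t-m+1}^t(\delta_i^s)^2$. Summing over $i$ and applying (5) gives the result. □

The lower bound is an inequality of Polyak–Łojasiewicz type [11, 7]. The device of sorting the iterates into finitely many classes appears in Luo and Tseng [9, Lemma 4.4], where it is combined with Hoffman's bound. Spectral estimates on faces have also been used for quadratic problems on the sphere [2].

**Lemma 3.** *For all sufficiently large $t$,*

$$2\mu\big(F(\boldsymbol\alpha^t)-F^*\big)\le\|\nabla F(\boldsymbol\alpha^t)-\mathbf g^t\|^2.$$

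**Proof.** The values $F(\boldsymbol\alpha^s)$ are non-increasing and bounded below, so Lemma 2 gives $\nabla F(\boldsymbol\alpha^s)-\mathbf g^s\to\mathbf 0$.

The *pattern* of an iterate records which of the three cases in (4) each coordinate is in. There are finitely many patterns. Thus, for all sufficiently large $t$, the pattern of $\boldsymbol\alpha^t$ occurs infinitely often. Fix such a $t$ and let $S=\{i:0<\alpha_i^t<C\}$. By compactness, some subsequence of iterates with this pattern converges to a point $\boldsymbol\beta\in\mathcal A$, which agrees with $\boldsymbol\alpha^t$ outside $S$.

Along that subsequence, $\mathbf g^s\to\nabla F(\boldsymbol\beta)$. By (4), $\partial_iF(\boldsymbol\beta)=0$ for $i\in S$. For $i\notin S$, this derivative is non-negative if $\beta_i=0$ and non-positive if $\beta_i=C$. Hence $\nabla F(\boldsymbol\beta)^\top(\boldsymbol\alpha-\boldsymbol\beta)\ge0$ for every $\boldsymbol\alpha\in\mathcal A$, and convexity gives $F(\boldsymbol\beta)=F^*$.

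The vector $\mathbf v=\boldsymbol\alpha^t-\boldsymbol\beta$ vanishes outside $S$, while $\nabla F(\boldsymbol\beta)$ and $\mathbf g^t$ vanish on $S$. Expanding $F$ and $\nabla F$ at $\boldsymbol\beta$ therefore gives

$$2\big(F(\boldsymbol\alpha^t)-F^*\big)=\mathbf v_S^\top\mathbf Q_S\mathbf v_S,\qquad\big(\nabla F(\boldsymbol\alpha^t)-\mathbf g^t\big)_S=\mathbf Q_S\mathbf v_S.$$

If $S$ is empty, the gap is zero. Otherwise, every eigenvalue of $\mathbf Q_S$ is either zero or at least $\mu$, so $\mu\,\mathbf v_S^\top\mathbf Q_S\mathbf v_S\le\|\mathbf Q_S\mathbf v_S\|^2$. The lemma follows. □

**Proof of Theorem 1.** Let $\Delta_r=F(\boldsymbol\alpha^r)-F^*$. For all sufficiently large $r$, Lemmas 2 and 3 with $t=r+m$ give

$$\Delta_{r+m}\le(m-1)\frac{\lambda_{\max}(\mathbf Q)}{\mu}\,(\Delta_r-\Delta_{r+m})\le(\eta-1)(\Delta_r-\Delta_{r+m}),$$

where the second inequality uses $\mu\le\lambda_{\max}(\mathbf Q)$. Rearranging yields (3). □

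## 4. Analysis of the Constant

This section shows that Theorem 1 recovers the rate of [1] whenever the substitution of $\theta_0$ for $\theta$ is valid, and that the printed rate is false in general. Nothing here is needed for the proof above.

### 4.1. *Recovering the earlier guarantee*

Write $\mathbf Q=\mathbf E^\top\mathbf E$. Following [1, Lemma 3], call $\theta>0$ a *Hoffman constant* if, for all $\boldsymbol\alpha,\boldsymbol\beta\in\mathcal A$, some $\boldsymbol\beta'\in\mathcal A$ satisfies

$$\mathbf E\boldsymbol\beta'=\mathbf E\boldsymbol\beta\qquad\text{and}\qquad\|\boldsymbol\alpha-\boldsymbol\beta'\|\le\theta\,\|\mathbf E(\boldsymbol\alpha-\boldsymbol\beta)\|.$$

Such constants are known to be related to the singular values of submatrices; see [10, Section 4]. We prove the one inequality we need.

**Lemma 4.** *Every Hoffman constant satisfies $\theta^2\ge1/\mu$.*

**Proof.** Choose $S$ attaining $\mu$, and a unit vector $\mathbf v$ supported on $S$ with $\mathbf Q_S\mathbf v_S=\mu\mathbf v_S$. Then $\mathbf p=\mathbf Q\mathbf v-\mu\mathbf v$ vanishes on $S$. We may thus choose $\boldsymbol\beta$ minimizing $\mathbf p^\top\boldsymbol\beta$ over $\mathcal A$ with $\beta_i=C/2$ for all $i\in S$. The point $\boldsymbol\alpha=\boldsymbol\beta+(C/2)\mathbf v$ lies in $\mathcal A$, and $\|\mathbf E(\boldsymbol\alpha-\boldsymbol\beta)\|=(C/2)\sqrt\mu$.

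For any $\boldsymbol\beta'\in\mathcal A$ with $\mathbf E\boldsymbol\beta'=\mathbf E\boldsymbol\beta$,

$$0=\mathbf v^\top\mathbf Q(\boldsymbol\beta'-\boldsymbol\beta)=(\mu\mathbf v+\mathbf p)^\top(\boldsymbol\beta'-\boldsymbol\beta)\ge\mu\,\mathbf v^\top(\boldsymbol\beta'-\boldsymbol\beta).$$

Hence $\|\boldsymbol\alpha-\boldsymbol\beta'\|\ge\mathbf v^\top(\boldsymbol\alpha-\boldsymbol\beta')\ge C/2$, which forces $\theta\sqrt\mu\ge1$. □

**Corollary 5.** *If $\theta\ge1/\sqrt\mu$, then $\eta(\theta)>1$ and (3) holds with $\eta=\eta(\theta)$ for all $r\ge r_0$. This applies to every Hoffman constant. It also applies to $\theta_0$ whenever $\mathbf Q$ is nonsingular after its zero rows and columns are removed.*

**Proof.** Since $q\le\lambda_{\max}(\mathbf Q)$,

$$\eta(\theta)\ge\frac{2m}{q}\,\theta^2\lambda_{\max}(\mathbf Q)^2\ge\frac{2m\,\lambda_{\max}(\mathbf Q)}{\mu}>1, \tag{6}$$

and Theorem 1 applies. The second assertion is Lemma 4. For the third, Rayleigh quotients show that passing to a principal submatrix of a positive definite matrix cannot lower its smallest eigenvalue. Zero rows and columns do not affect non-zero eigenvalues. Thus $\mu=\lambda^+_{\min}(\mathbf Q)$. □

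The bounds in (6) also hold for the sharper constant $\frac{2m}{q}(2+\lambda_{\max}(\mathbf Q))^2(\sqrt2+\theta+\sqrt{\lambda_{\max}(\mathbf Q)})^2$ behind [1, Eq. (38)].

For nonsingular $\mathbf Q$, Theorem 1 gives $\eta=m\operatorname{cond}(\mathbf Q)$, where $\operatorname{cond}(\mathbf Q)=\lambda_{\max}(\mathbf Q)/\lambda^+_{\min}(\mathbf Q)$. This covers Gaussian kernels on distinct points, for which the value given in [1] is $210\,m\,\lambda_{\max}(\mathbf Q)^2\operatorname{cond}(\mathbf Q)$.

### 4.2. *A counterexample to the printed constant*

Gladin and Ibodova [3, Theorem 4] give singular problems on which the initial passes are arbitrarily slow. Their slow trajectory reaches the optimum after finitely many passes, so it does not contradict an asymptotic guarantee. In the following example the slow rate persists. Two nearly parallel support vectors determine the rate, while a third point, whose coefficient stays at zero, keeps $\lambda^+_{\min}(\mathbf Q)$ away from zero.

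**Proposition 6.** *There is a problem with $m=3$, $C=1$, and $\boldsymbol\alpha^0=\mathbf 0$ for which (3) with $\eta=\eta(\theta_0)$ fails at $r=3k$ for every $k\ge1$.*

**Proof.** For $0<\varepsilon\le1/10$, take the linear kernel, all labels $+1$, and

$$\mathbf x_1=(1,\varepsilon),\qquad\mathbf x_2=(1,-\varepsilon),\qquad\mathbf x_3=(2,1).$$

The non-zero eigenvalues of $\mathbf Q$ are those of

$$\sum_{i=1}^3\mathbf x_i\mathbf x_i^\top=\begin{pmatrix}6&2\\2&1+2\varepsilon^2\end{pmatrix},$$

whose trace is at most $8$ and whose determinant is at least $2$. Thus $\lambda_{\max}(\mathbf Q)\le8$ and $\lambda^+_{\min}(\mathbf Q)\ge1/4$. Since $q\ge1$,

$$\eta(\theta_0)\le6\big(\sqrt2+2+\sqrt8\big)^6<6\cdot7^6<10^6. \tag{7}$$

The point $\boldsymbol\alpha^*=(\frac12,\frac12,0)$ is optimal, because its gradient is $(0,0,1)$. Set $u_i=\alpha_i-\frac12$ for $i=1,2$, and $\rho=(1-\varepsilon^2)/(1+\varepsilon^2)$.

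While $\alpha_3=0$, the first two updates of a pass are $u_1\leftarrow-\rho u_2$ and $u_2\leftarrow-\rho u_1$. They preserve $|u_i|\le\frac12$, so no clipping occurs. Starting from $u_1=u_2=-\frac12$, pass $k\ge1$ produces

$$(u_1,u_2)=\tfrac12\big(\rho^{2k-1},-\rho^{2k}\big).$$

At that point $\alpha_1>\frac12$, so $\partial_3F=(2+\varepsilon)\alpha_1+(2-\varepsilon)\alpha_2-1>0$ and the third update leaves $\alpha_3=0$. By induction, the formula holds for every $k\ge1$.

The gap after pass $k$ is

$$\Delta_{3k}=\tfrac12\big((u_1+u_2)^2+\varepsilon^2(u_1-u_2)^2\big)>0.$$

Each further pass multiplies $(u_1,u_2)$ by $\rho^2$, so

$$\frac{\Delta_{3k+3}}{\Delta_{3k}}=\rho^4>(1-2\varepsilon^2)^4\ge1-8\varepsilon^2. \tag{8}$$

For $\varepsilon=10^{-4}$ this ratio exceeds $1-10^{-7}$. By (7), the printed guarantee would require it to be less than $1-10^{-6}$. □

The use of a single label is inessential, since negating both $\mathbf x_3$ and $y_3$ leaves $\mathbf Q$ unchanged. The same matrix also arises from a rational kernel. Rotate the three original vectors by $\pi/4$ so that their coordinates are non-negative. Let $\mathbf T$ be the one-state transducer whose transition $a_i\!:\!b_k$ is weighted by coordinate $k$ of vector $i$. Then $\mathbf T\circ\mathbf T^{-1}$ has kernel matrix $\mathbf Q$ on the one-letter strings $a_1,a_2,a_3$.

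The example further shows that the dependence on $\mu$ in Theorem 1 has the right order. The submatrix on $\{1,2\}$ has eigenvalues $2$ and $2\varepsilon^2$. The other $2\times2$ principal submatrices have determinant $(1\pm2\varepsilon)^2$ and trace $6+\varepsilon^2$, so their eigenvalues exceed $1/10$. Together with $q\ge1$ and $\lambda^+_{\min}(\mathbf Q)\ge1/4$, this gives $\mu=2\varepsilon^2$. Theorem 1 then allows $\eta=24/\mu$, while by (8) every valid $\eta$ exceeds $1/(4\mu)$.

## 5. Conclusion

We derived the linear convergence of dual coordinate descent from two elementary bounds on a single vector, with the constant $m\,\lambda_{\max}(\mathbf Q)/\mu$. The guarantee printed in [1] follows for nonsingular kernel matrices. It can fail for singular ones, and it holds for every kernel matrix once $\lambda^+_{\min}(\mathbf Q)$ is replaced by $\mu$.
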